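\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmin}{\underline{\lambda}}
\newcommand{\adequa}{\textsc{ADeQuA}}
\newcommand{\rounded}{\textsc{Rounded ADeQuA}}

\title{Stability of Decentralized Queues by Shared Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online queuing system, queues compete for servers of unknown rates and cannot communicate. The main theorem of Sentenac, Boursier and Perchet (2021) states that their algorithm \adequa\ is strongly stable whenever the slack exceeds $1$, with explicit bounds on all moments of the queue lengths. Its proof rests on sensitivity estimates for a convex program and for a Birkhoff decomposition. We give a short proof that needs neither. The queues round their estimates to a common random grid, after which they usually hold the same vector and can run any centralized scheduler on it. With this one added step, we obtain the stated bounds under the same assumptions, and their factor exponential in $K^2$, for $K$ servers, becomes $K^5$. The argument also proves strong stability of the unmodified algorithm. Some modification is necessary for the explicit bounds: we show that the unmodified algorithm violates them on a system with two queues.
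\end{abstract}

\section{Introduction}

Agents who learn a common environment from private observations end up with slightly different estimates. When they share resources, even a small disagreement can make them choose conflicting actions. In the queuing model of \citet{GT20}, such conflicts have lasting effects. Queues send packets to servers, a server only treats the oldest packet it receives, and the other packets stay in the system.

The capacity needed for stability is measured by the \textit{slack}, a ratio between service and arrival rates. A central planner needs a slack above $1$. Queues playing suitable no-regret strategies are stable above $2$ \citep{GT20}, and equilibria of patient queues are stable above $\frac{e}{e-1}$ \citep{GT21}. \citet{SBP21} proposed a cooperative learning algorithm, \adequa, to reach the threshold $1$. Each queue estimates all the rates, computes the schedule of a planner from its estimates, and plays its own part of that schedule. Most of their work goes into making the schedule a Lipschitz function of the estimates, so that different queues compute nearly the same one.

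We avoid this step by making the queues agree on the \textit{input} of the scheduler. Nearby vectors, rounded to the same randomly shifted grid, are usually equal. The scheduler then needs no regularity at all. We call the resulting algorithm \rounded.

\begin{theorem}[Theorem~\ref{thm:main}, informal]\label{thm:informal}
For any slack larger than $1$, both \adequa\ and \rounded\ are strongly stable. \rounded\ satisfies the moment bounds stated by \citet{SBP21}, with a polynomial in place of their exponential dependence on the number of servers.
\end{theorem}

The two sensitivity analyses of the original proof are replaced by the observation that a short interval rarely contains a grid point. The probabilistic part is shorter too. One exponential moment controls all the estimates, with no separate control of sample sizes. A second one controls the queues, with no coupling to a stationary random walk.

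The explicit bounds cannot be proved for \adequa\ exactly as published. One of the two Lipschitz estimates is incorrect, and Proposition~\ref{prop:counter} shows that the bounds themselves fail.

Section~\ref{sec:model} gives the model and the statement of \citet{SBP21}. Section~\ref{sec:case} explains why the algorithm has to be changed. Section~\ref{sec:algo} presents the rounded algorithm and its guarantees. Their complete proof is Appendix~\ref{app:proofs}, which does not use the counterexample.

\subsection{Additional related work}

We keep the exploration scheme and the estimators of \citet{SBP21}, as well as their plan of deducing a negative drift from accurate estimates. None of their lemmas is assumed. The closest later work is by \citet{FLW22}, who obtain polynomial bounds with a decentralized auction, without identifiers or shared randomness and for asymmetric rates. Their servers select by bids instead of ages, their queues know a lower bound on the slack, and their objective is a time-averaged first moment. Their result thus does not contain the theorem considered here, of which we know no other proof. \citet{PT26} study no-regret queues when servers have buffers, and \citet{BP22} survey the links with multiplayer bandits.

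\medskip

Rounding with a shared random offset is a known device. It appears in derandomization \citep{SZ99} and is the basis of replicable mean estimation \citep{ILPS22}. In multiplayer bandits, \citet{BB20} and \citet{BBS21} avoid collisions through a shared random partition of the parameter space, and \citet{PZC26} use a shared offset to agree on a Lipschitz constant. Nested, randomly shifted dyadic grids are familiar from geometric approximation \citep{Arora98}. Our contribution is to apply these ideas to queues, with a mesh that adapts to the unknown margin. The exponential drift computation is classical \citep[see e.g.][]{Hajek82}.

\section{Queuing Model}\label{sec:model}

There are $N$ initially empty queues and $K\ge N$ servers, with rates $\theta=(\lambda,\mu)\in[0,1]^N\times[0,1]^K$. Write $d=N+K$. Each round $t=1,2,\ldots$ has two stages, and all random draws are independent.
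\begin{itemize}
\item Queue $i$ gets a packet with probability $\lambda_i$. It may then send one of its packets to a server.
\item Server $k$ selects the oldest packet sent to it, with uniform tie breaking, and clears it if a coin of bias $\mu_k$ succeeds. Packets that are not cleared return to their queues.
\end{itemize}
A queue sees only its own arrivals and the fate of the packets it sends. As in \citet{SBP21}, it knows $N$, $K$ and its own index, and the queues have shared randomness. Let $Q^i_t$ be the length of queue $i$ after round $t$. The system is \textbf{strongly stable} if $\sup_t\E[(Q_t^i)^r]<\infty$ for all $i$ and $r\ge0$.

A queue is \textit{active} if $\lambda_i>0$; the others never send anything. We assume that some queue is active, denote by $\lmin$ the smallest positive arrival rate, and set $\bar\mu=\frac1K\sum_k\mu_k$.

Let $a_{(1)}\ge a_{(2)}\ge\cdots$ be the sorted entries of a vector $a$. The \textbf{slack} is the largest $\eta$ such that $\sum_{i\le k}\mu_{(i)}\ge\eta\sum_{i\le k}\lambda_{(i)}$ for all $k\in[N]$. The \textbf{margin} of any $x=(a,b)\in\R^N\times\R^K$ is
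\[
\Delta(x)=\min_{k\in[N]}\frac1k\sum_{i=1}^k\big(b_{(i)}-a_{(i)}\big).
\]
It satisfies $|\Delta(x)-\Delta(x')|\le2\|x-x'\|_\infty$. We write $\Delta=\Delta(\theta)$, so that $\eta>1$ implies $\Delta\in(0,1]$.

Theorem~5 of \citet{SBP21} asserts that, for $\eta>1$, queues following \adequa\ are strongly stable and satisfy, for all $i\in[N]$ and $r,t\in\mathbb N$,
\begin{equation}\label{eq:claimed}
\E[(Q_t^i)^r]\le C_r\,KN\left(\frac{N^{5/2}K^{5/2}\,2^{5(K^2-K+1)}}{\big(\min(1,K\bar\mu)\,\lmin\big)^{5/4}\Delta^5}\right)^{r}.
\end{equation}
Throughout, $C_r$ denotes a constant that depends only on $r$.

\section{The case for rounding}\label{sec:case}

\adequa\ turns an estimate $x=(a,b)$ into a random permutation of $[K]$ in two steps. It first computes
\begin{equation}\label{eq:phi}
\phi(x)=\operatorname*{arg\,min}_{P}\ \Big\{-\ln\min_{i\in[N]}\big((Pb)_i-a_i\big)+\frac1{2K}\|P\|_2^2\Big\},
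\end{equation}
where $P$ ranges over doubly stochastic $K\times K$ matrices and $\|\cdot\|_2$ is the Frobenius norm. Here $-\ln z=+\infty$ for $z\le0$, and $\phi(x)$ is the identity if the objective is always infinite.

It then decomposes $P=\phi(x)$ using a fixed total order on the permutation matrices. It repeatedly takes the first permutation matrix supported on the positive entries of what remains of $P$, and subtracts the largest multiple that leaves all entries nonnegative. By Birkhoff's theorem, this writes $P$ as a convex combination. The weights are laid out in order as consecutive subintervals of $[0,1)$, and $\psi(P)(\omega)$ is the permutation whose interval contains $\omega$.

Lemma~1 of \citet{SBP21} claims that $\phi$ has a local Lipschitz constant $O(K/\Delta)$ at $\theta$. Take $N=K=2$ and put
\[
\alpha=\tfrac12(a_1-a_2),\qquad\beta=b_1-b_2,\qquad g=\tfrac12(b_1+b_2-a_1-a_2).
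\]
With $P_{11}=P_{22}=\frac12+y$, the objective is the convex function $-\ln(g-|\beta y-\alpha|)+y^2+\frac14$. Its minimizer $y(x)$ is odd in $\alpha$, and
\begin{equation}\label{eq:jump}
0<\beta\le g\quad\text{and}\quad\frac{\beta^2}{2g}\le\alpha<g\qquad\Longrightarrow\qquad y(x)\ge\frac{\beta}{2g}.
\end{equation}
Indeed, on $[0,\frac\beta{2g})$ the derivative is $2y-\beta/(g+\beta y-\alpha)\le2y-\beta/g<0$. So moving $\alpha$ from $0$ to $\frac{\beta^2}{2g}$ moves $y$ by at least $\frac\beta{2g}$. The ratio $1/\beta$ is unbounded, while the margin at $\alpha=0$ stays equal to $g$. The lemma is therefore false; its proof applies strong convexity with a distance in place of its square. This affects the queue lengths.

\begin{proposition}\label{prop:counter}
Let $\lambda=(\frac12-\Delta,\frac12-\Delta)$ and $\mu=(\frac{1+\beta}2,\frac{1-\beta}2)$ with $\beta=\Delta^2\ln(1/\Delta)$, and let $T=\lceil\Delta^{-7}\rceil$. If $\Delta>0$ is small enough and both queues follow \adequa, then $\E[Q^1_{2T}+Q^2_{2T}]\ge\Delta^{-6}$.
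\end{proposition}

This instance has margin $\Delta$, so \eqref{eq:claimed} would give $O(\Delta^{-5})$.

\begin{proof}[Sketch of proof]
Between times $T$ and $2T$, the estimation noise has order $T^{-2/5}$, far above $\beta^2/\Delta$ and far below $\beta$. With constant probability, each queue believes that it has the larger arrival rate. By \eqref{eq:jump}, both then choose the faster server with probability of order $\beta/\Delta\gg\Delta$, which wastes more than the spare capacity. Appendix~\ref{app:counter} contains the full proof.
\end{proof}

\section{A decentralized algorithm}\label{sec:algo}

Algorithm~\ref{algo} describes \rounded. It uses a scheduler $\sigma$ and a rounding map $R_u$, defined in Sections~\ref{sec:scheduler} and~\ref{sec:grid}. \adequa\ is recovered by taking $\sigma=\psi\circ\phi$ and leaving the estimate unrounded. The proofs for this section are in Appendix~\ref{app:proofs}.

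\begin{algorithm}[ht]
\DontPrintSemicolon
\For{$t=1,2,\ldots$}{
Draw a coin of bias $q_t=\min(1,d\,t^{-1/5})$, and uniform $u\in[0,1)^d$, $\omega\in[0,1)$\tcp*{shared}
\eIf{the coin succeeds}{Explore\;}{
$x\gets R_u(\hat\theta^i_{t-1})$\tcp*{the added step}
Send a packet, if any, to server $\sigma(x,\omega)(i)$\;}
Update the estimate $\hat\theta^i_t$\;}
\caption{\rounded, for queue $i$\label{algo}}
\end{algorithm}

\paragraph{Exploration.} This part is that of \citet{SBP21}. The queues draw a shared uniform $l\in[K]$, and server indices are read modulo $K$. A shared coin selects one of two experiments.
\begin{itemize}
\item With probability $K/d$, the round is \textit{solo}: every nonempty queue $i$ sends a packet to server $l+i$.
\item With probability $N/d$, the queues draw one round of a round-robin tournament, so that any two are paired with probability at least $1/N$. Each member of a pair $\{i,j\}$ sends the packet it has just received, if there is one, to server $l+\min(i,j)$. Nothing else is sent.
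\end{itemize}
Queue $i$ records its success frequency $\hat\mu_k$ in solo attempts on server $k$, its success frequency $\tilde\mu$ in all solo attempts, and its success frequency $\hat S_j$ in attempts made while paired with $j$. These estimate $\mu_k$, $\bar\mu$ and $(1-\lambda_j/2)\bar\mu$. It sets $\hat\lambda_j=2-2\hat S_j/\tilde\mu$ for $j\ne i$, and takes for $\hat\lambda_i$ the frequency of its own arrivals. Undefined values are set to $0$. The vector $(\hat\lambda,\hat\mu)$ after round $t$ is denoted by $\hat\theta^i_t$.

\begin{remark}
\citet{SBP21} leave the estimate of a queue's own rate implicit. All our results, including Proposition~\ref{prop:counter}, also hold if each queue knows its own rate exactly.
\end{remark}

\begin{lemma}\label{lem:estimate}
Whatever the queues do when exploiting, for all $t\ge d^5$ and $\varepsilon\in(0,1]$,
\[
\Pb\big(\|\hat\theta^i_t-\theta\|_\infty>\varepsilon\text{ for some active }i\big)\le6KN\exp\big(-\lmin\,\bar\mu\,\varepsilon^2t^{4/5}/200\big).
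\]
\end{lemma}

\paragraph{Exploitation.} A \textbf{rule} is a measurable map from an estimate $x$ and a fresh shared random variable $\xi$ to a permutation $\pi(x,\xi)$ of $[K]$. When exploiting, queue $i$ uses server $\pi(\hat\theta^i_{t-1},\xi)(i)$. We only need one property of the rule: accurate queues get enough service from the rounds in which they all agree.

\begin{definition}\label{def:tolerance}
A rule has \textbf{tolerance} $\varepsilon\in(0,1]$ if, for all $i\in[N]$ and all $x^1,\ldots,x^N$ with $\|x^j-\theta\|_\infty\le\varepsilon$,
\[
\E_\xi\Big[\mu_{\pi(\theta,\xi)(i)}\,\one\big\{\pi(x^j,\xi)=\pi(\theta,\xi)\text{ for all }j\big\}\Big]\ge\lambda_i+\frac\Delta{32}.
\]
\end{definition}

\subsection{Choice of a scheduler}\label{sec:scheduler}

A \textbf{scheduler} is a rule $\sigma(x,\omega)$, with $\omega$ uniform in $[0,1)$, such that for all $x=(a,b)$ with $\Delta(x)>0$,
\begin{equation}\label{eq:scheduler}
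\E_\omega\big[b_{\sigma(x,\omega)(i)}\big]\ge a_i+\Delta(x)/2\qquad\text{for all }i\in[N].
\end{equation}
It solves the centralized problem with known rates, and may be discontinuous in $x$.

\begin{lemma}\label{lem:scheduler}
Schedulers exist. In particular, $\sigma(x,\omega)=\psi(\phi(x))(\omega)$ is one.
\end{lemma}

The proof shows that one may instead maximize $\min_i((Pb)_i-a_i)$ by linear programming and use any Birkhoff decomposition.

\subsection{Choice of a grid}\label{sec:grid}

A coarse grid makes agreement likely, while a fine one preserves the margin. The right mesh has order $\Delta$, which is unknown, so each queue refines the grid until the rounded instance has enough margin. For a shift $u\in[0,1)^d$ and a mesh $h\in\{1,\frac12,\frac14,\ldots\}$, let $[x]_h=u+h\lfloor(x-u)/h\rfloor$, coordinate by coordinate. Define
\begin{equation}\label{eq:round}
R_u(x)=[x]_h\quad\text{for the largest such $h$ with}\quad\Delta([x]_h)\ge6h,
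\end{equation}
and $R_u(x)=x$ if there is none. The grids are nested, so queues that agree on one grid also agree on all coarser ones.

\begin{lemma}\label{lem:round}
If $\Delta>0$ and $\sigma$ is any scheduler, the rule $\pi(x,(u,\omega))=\sigma(R_u(x),\omega)$ has tolerance $\varepsilon=\Delta^2/(1024\,d)$.
\end{lemma}

\subsection{Stability guarantees}

With a tolerant rule, every queue drifts downwards once exploration is rare, except in the rounds where some estimate is inaccurate. Counting these rounds with Lemma~\ref{lem:estimate} gives the next bound.

\begin{lemma}\label{lem:drift}
If $\Delta>0$ and the queues exploit with a rule of tolerance $\varepsilon$, then for all $i\in[N]$ and $r,t\in\mathbb N$,
\[
\E[(Q^i_t)^r]\le C_r\Big((K/\Delta)^{5r}+KN\,(\lmin\,\bar\mu\,\varepsilon^2)^{-5r/4}\Big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Assume $\eta>1$.
\begin{enumerate}
\item[(a)] If all queues follow \rounded, with any common scheduler, then for all $i\in[N]$ and $r,t\in\mathbb N$,
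\[
\E[(Q_t^i)^r]\le C_r\,KN\left(\frac{K^5}{\big(\min(1,K\bar\mu)\,\lmin\big)^{5/4}\Delta^5}\right)^{r}.
\]
In particular, \eqref{eq:claimed} holds and the system is strongly stable.
\item[(b)] If all queues follow the unmodified \adequa, the system is strongly stable.
\end{enumerate}
\end{theorem}

\section{Conclusion}

Shared rounding reduces decentralized scheduling to centralized scheduling. It gives a short proof of strong stability for every slack above $1$, and it removes the exponential factor whose improvement \citet{SBP21} left open. Like theirs, our algorithm needs identifiers, a common clock and shared randomness. We have not tried to optimize the exponents of $K$ and $\Delta$.

\begin{thebibliography}{99}
\bibitem[Arora(1998)]{Arora98}
S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \textit{Journal of the ACM}, 45(5), 1998.

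\bibitem[Boursier and Perchet(2022)]{BP22}
E.~Boursier and V.~Perchet. A survey on multi-player bandits. arXiv:2211.16275, 2022.

\bibitem[Bubeck and Budzinski(2020)]{BB20}
S.~Bubeck and T.~Budzinski. Coordination without communication: optimal regret in two players multi-armed bandits. In \textit{COLT}, 2020. arXiv:2002.07596.

\bibitem[Bubeck et~al.(2021)]{BBS21}
S.~Bubeck, T.~Budzinski, and M.~Sellke. Cooperative and stochastic multi-player multi-armed bandit: optimal regret with neither communication nor collisions. In \textit{COLT}, 2021. arXiv:2011.03896.

\bibitem[Freund et~al.(2022)]{FLW22}
D.~Freund, T.~Lykouris, and W.~Weng. Efficient decentralized multi-agent learning in asymmetric bipartite queueing systems. arXiv:2206.03324. Extended abstract in \textit{COLT}, 2022.

\bibitem[Gaitonde and Tardos(2020)]{GT20}
J.~Gaitonde and \'E.~Tardos. Stability and learning in strategic queuing systems. In \textit{EC}, 2020. arXiv:2003.07009.

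\bibitem[Gaitonde and Tardos(2021)]{GT21}
J.~Gaitonde and \'E.~Tardos. Virtues of patience in strategic queuing systems. In \textit{EC}, 2021. arXiv:2011.10205.

\bibitem[Hajek(1982)]{Hajek82}
B.~Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. \textit{Advances in Applied Probability}, 14(3), 1982.

\bibitem[Impagliazzo et~al.(2022)]{ILPS22}
R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. In \textit{STOC}, 2022. arXiv:2201.08430.

\bibitem[Palma Foster and Tardos(2026)]{PT26}
C.~Palma Foster and \'E.~Tardos. Learning in strategic queuing with geometric recharge: from bandits to systems. arXiv:2610.19179, 2026.

\bibitem[Parada et~al.(2026)]{PZC26}
R.~Parada, C.~Zhao, and W.~Chang. Coordinating the unknown Lipschitz constant in multiplayer bandits. arXiv:2608.10526, 2026.

\bibitem[Saks and Zhou(1999)]{SZ99}
M.~Saks and S.~Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. \textit{Journal of Computer and System Sciences}, 58(2), 1999.

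\bibitem[Sentenac et~al.(2021)]{SBP21}
F.~Sentenac, E.~Boursier, and V.~Perchet. Decentralized learning in online queuing systems. In \textit{NeurIPS}, 2021. arXiv:2106.04228.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:algo}}\label{app:proofs}

We twice use the inequality $e^z\le1+z+z^2$, valid for $|z|\le1$.

\subsection{Proof of Lemma~\ref{lem:estimate}}

Consider an average built as follows. In each round $s\le t$, given the past, a sample is taken with probability at least a fixed number $p_s$. Given the past and that it is taken, the sample $X$ is Bernoulli of mean $m\le M\le1$. Let $\hat m$ be the average of the samples. We claim that, for $\delta\in(0,1]$ and either sign,
\begin{equation}\label{eq:average}
\Pb\big(\text{no sample, or }\pm(\hat m-m)\ge\delta M\big)\le\exp\Big(-\frac{\delta^2M}8\sum_{s\le t}p_s\Big).
\end{equation}
Let $L$ be the product, over the samples, of $\exp\big(\frac\delta2(\pm(X-m)-\delta M)\big)$. Since $X$ has variance at most $M$, each factor has conditional mean at most $e^{\delta^2M/4-\delta^2M/2}\le1-\delta^2M/8$. Conditioning round by round gives $\E[L]\le\prod_{s\le t}(1-p_s\delta^2M/8)$. On the event in \eqref{eq:average} we have $L\ge1$, so Markov's inequality proves the claim.

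An active queue $i$ keeps $N+K+1\le3K$ averages. For $s\le t$ and $t\ge d^5$ we have $q_s/d\ge t^{-1/5}$, and a fresh arrival always allows an attempt. Hence \eqref{eq:average} applies to each average with $p_s=\lmin\,t^{-1/5}$. Take $\delta=\varepsilon/5$, with $M=1$ for $\hat\mu_k$ and $\hat\lambda_i$, and $M=\bar\mu$ for $\tilde\mu$ and $\hat S_j$. By a union bound, outside an event of the stated probability, all averages of all active queues are within $\delta M$ of their means. In that case $\hat\mu_k$ and $\hat\lambda_i$ have error at most $\delta$, and for $j\ne i$,
\[
|\hat\lambda_j-\lambda_j|=\frac{2\,|\hat S_j-(1-\lambda_j/2)\tilde\mu|}{\tilde\mu}\le\frac{4\delta\bar\mu}{(1-\delta)\bar\mu}\le\varepsilon.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:scheduler}}

This is the usual duality argument. Let $w$ be a probability vector on $[N]$, relabelled so that $w_1\ge\cdots\ge w_N\ge w_{N+1}:=0$. Giving queue $i$ the $i$-th best server yields
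\[
\sum_{i=1}^Nw_i(b_{(i)}-a_i)=\sum_{k=1}^N(w_k-w_{k+1})\sum_{i\le k}(b_{(i)}-a_i)\ge\sum_{k=1}^N(w_k-w_{k+1})\,k\Delta(x)=\Delta(x).
\]
By the minimax theorem for finite games, some convex combination $P$ of permutation matrices satisfies $(Pb)_i-a_i\ge\Delta(x)$ for all $i\in[N]$. Sampling from this combination gives \eqref{eq:scheduler}.

As $\|P\|_2^2\le K$, the objective in \eqref{eq:phi} is at most $-\ln\Delta(x)+\frac12$ at $P$, and hence at $\phi(x)$. So $(\phi(x)b)_i-a_i\ge\Delta(x)/\sqrt e\ge\Delta(x)/2$. Finally, the random permutation matrix $\psi(\phi(x))$ has mean $\phi(x)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:round}}

Let $h_0$ be the power of two in $(\Delta/16,\Delta/8]$. For every $u$, we have $\Delta([\theta]_{h_0})\ge\Delta-2h_0\ge6h_0$. Thus $R_u(\theta)=[\theta]_h$ for some $h\ge h_0$. This vector is within $h$ of $\theta$ and has margin at least $6h$, so \eqref{eq:scheduler} gives
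\begin{equation}\label{eq:service}
\E_\omega\big[\mu_{\sigma(R_u(\theta),\omega)(i)}\big]\ge\lambda_i+3h-2h\ge\lambda_i+\Delta/16.
\end{equation}

For each coordinate $c$, the interval $[\theta_c-\varepsilon,\theta_c+\varepsilon]$ meets $u_c+h_0\mathbb Z$ with probability at most $2\varepsilon/h_0$. So, except with probability at most $2d\varepsilon/h_0\le\Delta/32$, none of these intervals meets the grid of mesh $h_0$, nor therefore any coarser grid. Every $x$ within $\varepsilon$ of $\theta$ then has $[x]_h=[\theta]_h$ for all meshes $h\ge h_0$, and so $R_u(x)=R_u(\theta)$. Discarding the exceptional shifts lowers the average of \eqref{eq:service} over $u$ by at most $\Delta/32$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:drift}}

Fix an active queue $i$ and $r\ge1$, and write $\|Z\|_r=\E[|Z|^r]^{1/r}$. Let $\gamma=\Delta/64$ and $t_0=(d/\gamma)^5$. Call round $t$ \textit{good} if $t-1\ge t_0$ and $\|\hat\theta^j_{t-1}-\theta\|_\infty\le\varepsilon$ for all active $j$, and \textit{bad} otherwise. This is determined before the round starts. Let $B_t$ be the number of bad rounds up to time $t$. With $\kappa=\lmin\,\bar\mu\,\varepsilon^2/200$, the triangle inequality and Lemma~\ref{lem:estimate} give
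\begin{equation}\label{eq:bad}
\|B_t\|_r\le t_0+1+(6KN)^{1/r}\int_0^\infty e^{-\kappa s^{4/5}/r}\,\mathrm ds\le t_0+1+C_r(KN)^{1/r}\kappa^{-5/4}.
\end{equation}

Let $A_t$ indicate an arrival at queue $i$. Let $S_t$ indicate that round $t$ exploits, that all active queues compute the permutation $\pi(\theta,\xi)$, and that the coin of server $\pi(\theta,\xi)(i)$ succeeds. If $S_t=1$, queue $i$ is alone on this server and clears a packet if it has one. In a good round $q_t\le\gamma$, so by Definition~\ref{def:tolerance} the mean of $S_t$ given the past is at least $(\lambda_i+2\gamma)-\gamma$.

Put $Y_t=A_t-S_t$ in good rounds and $Y_t=-1$ in bad ones. Then $|Y_t|\le1$, and the mean of $Y_t$ given the past is always at most $-\gamma$. Moreover, $Q^i_t\le(Q^i_{t-1}+Y_t)^++2\cdot\one\{t\text{ is bad}\}$. By induction,
\[
Q^i_t\le W_t+2B_t,\qquad\text{where }W_0=0\text{ and }W_t=(W_{t-1}+Y_t)^+.
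\]
The conditional mean of $e^{\gamma Y_t/2}$ is at most $1-\gamma^2/2+\gamma^2/4$. Therefore
\[
\E[e^{\gamma W_t/2}]\le1+(1-\gamma^2/4)\,\E[e^{\gamma W_{t-1}/2}],
\]
and $\E[e^{\gamma W_t/2}]\le4/\gamma^2$ by induction. It follows that $\E[W_t^r]\le r!\,(2/\gamma)^{r+2}$, so $\|W_t\|_r\le r(2/\gamma)^3\le rt_0$. Together with \eqref{eq:bad} and $t_0\le(128K/\Delta)^5$, this proves the lemma. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Part (a).} By Lemma~\ref{lem:round}, Lemma~\ref{lem:drift} applies with $\varepsilon\ge\Delta^2/(2048K)$. Since $\bar\mu\ge\min(1,K\bar\mu)/K$,
\[
(\lmin\,\bar\mu\,\varepsilon^2)^{-5/4}\le\frac{2048^{5/2}\,K^{15/4}}{\big(\min(1,K\bar\mu)\,\lmin\big)^{5/4}\Delta^5}.
\]
As $\min(1,K\bar\mu)\,\lmin\le1$, the bound follows. It implies \eqref{eq:claimed} because $K\le2^{K^2-K+1}$.

\paragraph{Part (b).} By Lemma~\ref{lem:drift}, it suffices that $\sigma=\psi\circ\phi$ has some positive tolerance. Continuity is enough for this.

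The objective in \eqref{eq:phi} is jointly continuous in $(P,x)$, with values in $(-\infty,+\infty]$, and $P$ ranges over a compact set. If $x_n\to\theta$, every limit point of $\phi(x_n)$ therefore minimizes the objective at $\theta$. That minimum is finite, so the minimizer is unique by strict convexity. Hence $\phi$ is continuous at $\theta$.

In the computation of $\psi(P)$, entries only decrease. A permutation that has been used or passed over thus never becomes available again. So, as \citet{SBP21} observed, one may scan the permutation matrices $P_1,P_2,\ldots$ once, in order: the weight $z_n$ of $P_n$ is the least entry of $P-\sum_{m<n}z_mP_m$ on the support of $P_n$, possibly zero. By induction the weights are continuous in $P$, and so are the endpoints of the intervals defining $\psi(P)$.

Consequently, there is $\varepsilon\in(0,1]$ such that $\Pb_\omega\big(\sigma(x,\omega)\ne\sigma(\theta,\omega)\big)\le\Delta/(4N)$ whenever $\|x-\theta\|_\infty\le\varepsilon$. By Lemma~\ref{lem:scheduler} and a union bound, the expectation in Definition~\ref{def:tolerance} is at least $\lambda_i+\Delta/2-\Delta/4$. \hfill$\square$

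\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Fix $t\in[T,2T)$. All limits are as $\Delta\to0$, uniformly in $t$, and $c_1,c_2$ are positive absolute constants. Put $\nu=T^{-2/5}$ and $\rho=1-\lambda_1/2$. Note that $\bar\mu=\frac12$ and
\[
\beta^2/\Delta\ll\nu\ll\beta\ll\Delta.
\]
Superscripts indicate which queue holds an estimate after round $t$.

\paragraph{Each queue may underestimate the other.} Round $s$ is solo with probability $q_s/2$, and pairs the two queues with probability between $q_s/4$ and $q_s/2$, independently over rounds. By Chebyshev's inequality, with probability $1-o(1)$ the first $t$ rounds contain at least $T^{4/5}$ solo rounds and a number $n\in[\frac12T^{4/5},5T^{4/5}]$ of paired rounds. Condition on such a sequence of round types.

In a paired round, let $A^i$ and $D^i$ indicate that queue $i$ receives and clears a packet. The vectors $(D^i-\rho A^i/2)_{i=1,2}$ are bounded, centered and i.i.d.\ over the paired rounds. Their law converges to one that gives positive mass to $(\frac58,0)$ and to $(0,\frac58)$, so the limiting covariance is nonsingular. By the central limit theorem for bounded triangular arrays, both coordinates of their sum exceed $16\sqrt n$ with probability at least $c_1$. Each queue has at most $n$ paired attempts, so in that case
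\[
\hat S^1_2,\ \hat S^2_1\ \ge\ \rho/2+16/\sqrt n\ \ge\ \rho/2+7\nu.
\]

Condition also on all draws made in the paired rounds. The draws of the solo rounds keep their law. We can thus apply \eqref{eq:average} to $\tilde\mu^i$, with $M=\frac12$, $\delta=12\nu$, $p_s=\frac14$ in solo rounds and $p_s=0$ otherwise. It shows that $\tilde\mu^i\ge(1+12\nu)/2$ has conditional probability at most $e^{-9/4}<\frac14$ for each $i$. So, with probability at least $c_1/2-o(1)$, the last display holds and both $\tilde\mu^i$ are at most $(1+12\nu)/2$. Both are also positive with probability $1-o(1)$, again by \eqref{eq:average}. On these events,
\begin{equation}\label{eq:under}
\hat\lambda^1_2,\ \hat\lambda^2_1\ \le\ 2-2\,\frac{\rho+14\nu}{1+12\nu}\ \le\ 2-2(\rho+\nu)\ =\ \lambda_1-2\nu.
\end{equation}

\paragraph{Both queues then favour the first server.} With probability $1-o(1)$, each queue estimates its own rate within $\nu$, since this estimate has variance at most $1/T\ll\nu^2$. By Lemma~\ref{lem:estimate} and $\beta\gg\nu$, with probability $1-o(1)$ both vectors $\hat\theta^i_t$ are within $\beta/8$ of $\theta$. These events and \eqref{eq:under} thus hold together with probability at least $c_1/3$.

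Let $\alpha^i,\beta^i,g^i$ be the quantities of Section~\ref{sec:case} for $x=\hat\theta^i_t$. On this joint event,
\[
\alpha^1,\,-\alpha^2\in\Big[\frac\nu2,\frac\beta8\Big],\qquad\beta^i\in\Big[\frac{3\beta}4,\frac{5\beta}4\Big],\qquad g^i\in\Big[\frac\Delta2,\frac{3\Delta}2\Big].
\]
For small $\Delta$, \eqref{eq:jump} and its mirror image give $y(\hat\theta^1_t)\ge\frac\beta{4\Delta}$ and $y(\hat\theta^2_t)\le-\frac\beta{4\Delta}$. If round $t+1$ exploits, each queue therefore chooses server $1$ with probability at least $\frac12+\frac\beta{4\Delta}$. However their choices are coupled, both do so with probability at least $\frac\beta{2\Delta}$, and server $2$ then receives nothing.

\paragraph{Packets accumulate.} For small $\Delta$, round $t+1$ exploits with probability at least $\frac12$, and $\mu_2\ge\frac14$. The expected number of packets cleared in this round is hence at most $\mu_1+\mu_2-c_2\beta/\Delta=1-c_2\Delta\ln(1/\Delta)$. The expected number of arrivals is $1-2\Delta$. The expected total queue length thus grows by at least $\Delta\,(c_2\ln(1/\Delta)-2)\ge\Delta$. Summing over $t\in[T,2T)$ gives $\E[Q^1_{2T}+Q^2_{2T}]\ge T\Delta\ge\Delta^{-6}$. \hfill$\square$

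\end{document}
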